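# Learning Succinct Models in Polynomial Time: Bounded-Weight Classifiers on k-Sparse Inputs Take Θ(√k) Bits per Relevant Feature at Fixed Accuracy, Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for small devices must be short, and they must be found in reasonable time. Suppose that $n$ of $m$ features are relevant, their weights are bounded by $K\ge1$, and each input has at most $k$ non-zero entries, all in $[-1,1]$. A logistic model with excess loss $\epsilon\le 1/100$ then fits in $O(n\log(kK/\epsilon)+\log m)$ bits. In polynomial time, a pipeline of L1-regularization, randomized rounding, hashing and Elias–Fano coding reaches $O(nK\sqrt{k/\epsilon}+\log m)$ bits. We prove that, unless NP = RP, this much larger size is optimal in the worst case among all polynomial-time learners and all efficiently decodable formats. The lower bound holds for every large fixed $k$ with $K^2/\epsilon\le k^{1-\gamma}$, and is tight up to a factor depending only on $\gamma>0$. It applies even if the features are binary, the labels follow the sparse model exactly, and the learner is handed a perfect dense model to compress.

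## 1 Introduction

A tagger that runs on a phone has to be downloaded and kept in memory, so its size matters. Such classifiers are usually sparse in two ways. Only $n$ of the $m$ available features are needed, and a single input activates at most $k$ features. In language processing, $k$ is set by the feature templates and stays fixed, while $n$ and $m$ grow with the vocabulary.

Senuma and Aizawa (2016) asked how many bits a good classifier needs in this setting. They combined four standard techniques into a pipeline, and proposed comparing it with other configurations. Their size analysis assumes that L1-regularized training leaves about $n$ non-zero weights. On correlated features it need not. This leaves the question that a system builder faces: how small a model can an efficient method actually find? Pruning, learned codebooks or distillation into a neural network might all do far better than hashing and rounding, which never look at the data.

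We show that in the worst case they cannot. Let $K$ bound the weights, let $\epsilon$ be the permitted excess loss, and put $\rho=K\sqrt{k/\epsilon}$. Our results are the following.

1. A rearranged pipeline finds a model with $O(n\rho+\log m)$ bits in polynomial time. With unlimited training time, $O(n\log\rho+\log m)$ bits suffice.
2. Unless NP = RP, every polynomial-time learner needs $\Omega(n\rho)$ bits, in any efficiently decodable format, when $k$ is large and fixed, $\epsilon\le1/100$, and $K^2/\epsilon\le k^{1-\gamma}$. The cost per relevant feature is thus exponentially larger than the information-theoretic cost.
3. Under the same complexity assumption, for large fixed $k$ with $K^2\le k^{1-\gamma}$, even a constant advantage over random guessing needs $\Omega(nK\sqrt k)$ bits on noiseless data with margin one.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the pipeline and the theorems. Section 5 builds the hard instances.

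## 2 Related Work

Ng (2004) showed that L1-regularized logistic regression needs a number of examples logarithmic in $m$. Ganchev and Dredze (2008) removed the feature dictionary by hashing. Weinberger et al. (2009) analyzed the signed version, which is the sketch of Charikar et al. (2002). Golovin et al. (2013) studied randomized rounding of weights, and Tai et al. (2018) trained classifiers inside a sketch. Senuma and Aizawa (2016) joined regularization, hashing and rounding with the indices of Fano (1971) and Elias (1974). Our upper bounds use only these ingredients. Our main contribution is the lower bound.

Finding sparse regressors is NP-hard (Natarajan, 1995), and remains hard under stronger assumptions when both sparsity and error are relaxed (Foster et al., 2015). Lin et al. (2026) showed, under a small-set expansion hypothesis, that the output sparsity must grow almost linearly with the restricted condition number. These results count the non-zero entries of a weight vector. They do not bound the size of a hashed or non-linear model.

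Hirahara (2022) proved that learning short programs is NP-hard under randomized reductions. His method attaches random keys to the variables of a hard instance and shares each label among the keys, so that a good predictor must store many of them. Hirahara and Nanashima (2026) obtained optimal hardness for the underlying combinatorial problem. We adopt Hirahara's plan. Here, however, the label must be recovered by a real linear function with bounded weights, and we can afford to lose only a constant factor anywhere in the reduction.

Our reduction starts from the smooth repeated game with advice of Khot and Safra (2013) and Khot et al. (2017). Minzer and Zheng (2025) used that game to obtain nearly optimal soundness for constraints over $R$ labels. Used as a black box, their theorem excludes lists of $R^{1-\eta}$ labels for any fixed $\eta>0$. We must exclude lists that hold a constant fraction of all labels, and Lemma 5.2 does so directly. We also use the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), and the splitting technique of Nummelin (1978).

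## 3 Notation

Logarithms and entropies are natural unless a base is shown, and TV denotes total variation distance. On a vector space over $\mathbb F_2$ we write $\hat f(\chi)=\mathbb E_a f(a)(-1)^{\chi\cdot a}$.

Examples $(\mathbf x,y)$ are drawn i.i.d. from a distribution with $\mathbf x\in[-1,1]^m$, $\|\mathbf x\|_0\le k$ and $y\in\{0,1\}$. Let $\sigma(t)=1/(1+e^{-t})$. A score function $f$ has logistic loss
$$L(f)=\mathbb E\big[\log(1+e^{f(\mathbf x)})-yf(\mathbf x)\big].$$
We identify a vector $\boldsymbol\theta$ with the score $\boldsymbol\theta\cdot\mathbf x$, and set
$$\Theta=\{\boldsymbol\theta\in\mathbb R^m:\|\boldsymbol\theta\|_0\le n,\ \|\boldsymbol\theta\|_\infty\le K\},\qquad \rho=K\sqrt{k/\epsilon}.$$
Throughout, $K\ge1$ and $0<\epsilon\le1/100$ are rational.

A *format* is any algorithm that maps a bit string $M$, the *model*, and an input $\mathbf x$ to a score in time polynomial in $m$ and $|M|$. A *learner* is a randomized algorithm that receives $m$, $n$ and examples, and outputs a model. It is *efficient* if it runs in time polynomial in $m$ for fixed $k,K,\epsilon$. It *succeeds with $s$ bits* if, with probability at least $2/3$,
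$$|M|\le s\quad\text{and}\quad L(M)\le\min_{\boldsymbol\theta\in\Theta}L(\boldsymbol\theta)+\epsilon .$$

## 4 Learning Succinct Models in Polynomial Time

### 4.1 Pipelined method

Let a 4-wise independent hash function give each feature a uniform pair consisting of a sign and one of $m'$ buckets. Let $\Phi(\mathbf w)$ be the table of signed bucket sums of $\mathbf w$. Then $\Phi(\mathbf w)\cdot\Phi(\mathbf x)$ has mean $\mathbf w\cdot\mathbf x$ and variance at most
$$2\|\mathbf w\|_2^2\|\mathbf x\|_2^2/m' \tag{1}$$
(Weinberger et al., 2009). The Elias–Fano code stores a sorted list of at most $s\le m'$ integers below $m'$ in $O(s\log(2m'/s))$ bits.

A few large weights can dominate (1). We therefore round first and hash each binary digit separately.

**Definition 4.1.** The pipeline has five steps.

1. Approximately minimize the empirical loss over $\|\boldsymbol\theta\|_1\le nK$.
2. Let $u$ be the largest integer power of two not exceeding $\sqrt{\epsilon/k}/6$. Round each entry of $\boldsymbol\theta/u$ to a neighboring integer, independently and without bias. Call the result $\mathbf w$, and put $S=\|\mathbf w\|_1$.
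3. Use the binary digits of each $|w_i|$ to write $\mathbf w=\sum_{t:\,2^t\le S}2^t\mathbf w^{(t)}$ with $\mathbf w^{(t)}\in\{0,\pm1\}^m$. Hash $\mathbf w^{(t)}$ by a map $\Phi_t$ with $4^t2^{\lceil\log_2S\rceil}$ buckets. All signs and buckets are read from the bits of one hash value.
4. Store the hash function. Store the positive and negative units of each table as Elias–Fano lists. The score is
$$f(\mathbf x)=u\sum_t2^t\,\Phi_t(\mathbf w^{(t)})\cdot\Phi_t(\mathbf x).$$
5. Repeat steps 2–4 $O(1/\epsilon)$ times. Discard trials with $S>C_0n\rho$, for a large absolute constant $C_0$. Keep the trial that is best on a development set.

### 4.2 Size and error analysis

**Theorem 4.2.** *For every distribution, the pipeline succeeds with $O(n\rho+\log m)$ bits. It uses $\mathrm{poly}(n,k,K,1/\epsilon)\log(2m)$ examples and time polynomial in all parameters. With unlimited training time, a learner can succeed with $O(n\log\rho+\log m)$ bits.*

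**Theorem 4.3 (main theorem).** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and let $\gamma\in(0,1)$.*

*(a) There are $c>0$ and $k_0$, depending only on $\gamma$, with the following property. Fix $k\ge k_0$, $K$ and $\epsilon$ with $K^2/\epsilon\le k^{1-\gamma}$, and fix any constant $C$. In no format can an efficient learner succeed with $cn\rho+C\log m$ bits on all distributions that have binary inputs and satisfy $\Pr[y=1\mid\mathbf x]=\sigma(\boldsymbol\theta^*\cdot\mathbf x)$ for some $\boldsymbol\theta^*\in\Theta$.*

*(b) For each $\delta_0\in(0,1/2)$ there are $c>0$ and $k_0$, depending only on $\gamma$ and $\delta_0$, with the following property. Fix $k\ge k_0$ and $K$ with $K^2\le k^{1-\gamma}$, and fix any constant $C$. In no format can an efficient learner, with probability $2/3$, reach classification error at most $1/2-\delta_0$ with $cnK\sqrt k+C\log m$ bits on all distributions that have binary inputs and satisfy $\boldsymbol\theta^*\cdot\mathbf x=2y-1$ for some $\boldsymbol\theta^*\in\Theta$.*

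*Both statements hold even if the learner is given a vector $\boldsymbol\theta^\circ$ with $\|\boldsymbol\theta^\circ\|_1\le nK$ and $\boldsymbol\theta^\circ\cdot\mathbf x=\boldsymbol\theta^*\cdot\mathbf x$ almost surely.*

We comment on the meaning of the theorem before proving it. The format is unrestricted, so trees, networks and arbitrary efficient programs are all covered. The last sentence places the difficulty in compression, since the learner already holds a perfect model. In the stated range, no efficient learner can always return an accurate vector of $O(n)$ non-zero weights of size $O(K)$, because the proof below would compress it to $O(n\log\rho+\log m)$ bits. Finally, adding unused features to the hard instances shows that the theorem holds with $m=n^3$. This lies within the range $n,k=o(\sqrt m)$ of Senuma and Aizawa.

*Proof of Theorem 4.2.* With the stated number of examples, the empirical loss is within $\epsilon/16$ of $L$ on the whole L1 ball with probability $0.9$ (Ng, 2004; Kakade et al., 2008). The ball contains $\Theta$. Convex optimization therefore gives $L(\boldsymbol\theta)\le\min_\Theta L+\epsilon/4\le0.7$.

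The vector $\mathbf w^{(t)}$ has at most $S2^{-t}$ non-zero entries. Its table takes $O(S2^{-t}(t+1))$ bits, so the model takes $O(S+\log m)$ bits, including the hash function.

The score is unbiased. Given $\mathbf w$, equation (1) and Minkowski's inequality bound its standard deviation by $u\sqrt{2k}\sum_t2^{-t/2}\le5u\sqrt k$. Rounding adds variance at most $u^2k/4$, so the total variance is at most $\epsilon$. The loss has second derivative at most $1/4$ in the score. Hence $\mathbb E L(f)\le L(\boldsymbol\theta)+\epsilon/8$.

By Markov's inequality, a trial has loss at most $L(\boldsymbol\theta)+\epsilon/4$ with probability at least $\epsilon/8$. Since $\mathbb ES\le12n\rho$ and $\rho\ge\epsilon^{-1/2}$, a Chernoff bound shows that it is discarded with probability at most $\epsilon/16$. Thus some retained trial has this loss with probability $0.9$. Scores are bounded by $ukS$, so a development set of polynomial size estimates all retained losses within $\epsilon/4$ with probability $0.9$. The first claim follows.

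With unlimited time, search over supports in step 1, so that $\boldsymbol\theta\in\Theta$. Then $\mathbf w$ has at most $n$ non-zero entries, each $O(\rho)$. One table with $O(n\rho^2)$ buckets makes (1) at most $2k$, and its occupied buckets and their values take $O(n\log\rho)$ bits. The rest of the argument is unchanged. ∎

### 4.3 The reduction

Consider systems of $N$ linear equations over $\mathbb F_2$, each in three distinct variables. Call a system *$\eta$-good* if some assignment satisfies at least a $1-\eta$ fraction of the equations, and *bad* if none satisfies more than $3/4$. For every fixed $\eta\in(0,1/4)$, distinguishing these cases is NP-hard (Håstad, 2001).

**Proposition 4.4.** *For $\gamma,\delta\in(0,1)$ there are $c'>0$ and $k_0$ such that the following holds. Fix $k\ge k_0$ and a rational $\Delta\in(0,1]$ with $\Delta^{-2}\le k^{1-\gamma}$. There are $\eta>0$ and a polynomial-time algorithm that maps a system to integers $N\le n\le m=O(n)$, a random secret, and a sampler using that secret. The sampler outputs pairs $(\mathbf x,z)$ with $\mathbf x\in\{0,1\}^m$, $\|\mathbf x\|_0\le k$ and $z\in\{\pm\Delta\}$. Moreover:*

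1. *From the secret one can efficiently compute $\boldsymbol\theta^\circ$ with $\|\boldsymbol\theta^\circ\|_1\le n$ and $\boldsymbol\theta^\circ\cdot\mathbf x=z$ always.*
2. *If the system is $\eta$-good, then for every secret there is $\boldsymbol\theta^*$ with $\|\boldsymbol\theta^*\|_0\le n$, $\|\boldsymbol\theta^*\|_\infty\le1$ and $\boldsymbol\theta^*\cdot\mathbf x=z$ always.*
3. *Suppose the system is bad. Let $M$ be a random string of at most $c'n\sqrt k/\Delta$ bits that depends arbitrarily on the secret. Then every function $h$ satisfies $\Pr[h(M,\mathbf x)=z]\le1/2+\delta$, where the probability is over the secret, $M$ and a fresh pair.*

*Proof of Theorem 4.3.* For (b), take $\Delta=1/K$ and let $y=1$ exactly when $z>0$.

For (a), take a rational $\Delta$ with $8\sqrt\epsilon\le K\Delta\le10\sqrt\epsilon\le1$, and let $y=1$ with probability $\sigma(Kz)$. A score of the wrong sign misses this probability by at least $\sigma(K\Delta)-1/2\ge K\Delta/5$. By Pinsker's inequality, a model within $\epsilon$ of the Bayes loss has the wrong sign with probability at most $12.5\epsilon/(K\Delta)^2<1/4$. Set $\delta_0=1/4$ in this case.

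Apply the proposition with $\delta=\delta_0/20$, multiply both vectors by $K$, and put $c=c'/20$. Run the supposed learner for its polynomial time bound. Replace a missing or overlong output by the empty string. Let $p$ be the probability, given the secret and the model, that the sign of the score predicts $z$.

For a good system, $p\ge1/2+\delta_0$ with probability at least $2/3$.

For a bad system, append to the model one bit that says whether to flip its predictions. For large $N$ the result is still short enough for item 3, which gives $\mathbb E|p-1/2|\le\delta$. So $p\ge1/2+\delta_0/2$ with probability at most $1/10$.

Estimating $p$ on fresh pairs distinguishes the two cases. All sampling can be done with exponentially small error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ (Ko, 1982). ∎

## 5 Hard Instances

An example will show $q$ groups of $R$ hidden random numbers. A good assignment selects one number from each group, and the selected sum, minus a public offset, equals $z$. A sparse model therefore stores only a $1/R$ fraction of the numbers.

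Without an assignment, one can average each group. If most of the numbers are unknown, this leaves an error of variance about $q/R$. We show that for a bad system no strategy does much better. Setting $qR\approx k$ and $q/R\approx\Delta^2$ gives the gap $R\approx\sqrt k/\Delta$.

We use two further published results.

* **Parallel repetition** (Raz, 1998). One player receives a random equation and answers with a solution of it. The other receives a random variable of that equation and answers with a bit. They win if they agree. For a bad system this game has value at most $11/12$, and its $t$-fold parallel repetition has value at most $\omega^t$ for an absolute constant $\omega<1$.
* **Matrix Chernoff bound** (Tropp, 2012). Let $G_j$ be independent positive semidefinite matrices of dimension $p$ with $G_j\preceq aI$ and $\sum_j\mathbb EG_j\succeq bI$. Then $\sum_jG_j\succeq(b/2)I$ except with probability at most $pe^{-b/(8a)}$.

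### 5.1 Predicates and lists

Fix positive integers $\ell,d,J$, and put $R=2^\ell$ and $D=\ell+d$. For an equation $e$, let $Z_e$ be the affine plane of its four solutions. For a variable $v$ let $Z_v=\mathbb F_2$, and let $Z_\emptyset$ be a point. For a $J$-tuple $V$ of such objects, let $Z_V=\prod_jZ_{V_j}$, with independent factors even when variables repeat. Let $\mathcal A_V$ be the space of affine functions $Z_V\to\mathbb F_2$.

Let $U=(e_1,\dots,e_J)$ be a tuple of equations. A *predicate* on $U$ is an affine map $\phi:Z_U\to\mathbb F_2^\ell$. Define a tuple $V$ from $\phi$ as follows.

* If $\phi$ ignores coordinate $j$, set $V_j=\emptyset$.
* Otherwise, if $\phi$ depends on that coordinate only through a variable $v$ of $e_j$, set $V_j=v$. This $v$ is unique, since any two variables of $e_j$ take all four values on $Z_{e_j}$.
* In the remaining case, set $V_j=e_j$.

The *name* of $\phi$ is $V$ together with the induced map on $Z_V$. Predicates on different tuples can share a name. A name is *true* under an assignment $\alpha$ if $\alpha$ satisfies the equations in $V$ and the induced map vanishes at $\alpha$. Two facts are immediate.

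* (N1) The $R$ predicates $\phi+b$, for $b\in\mathbb F_2^\ell$, have distinct names, and at most one is true.
* (N2) If $\alpha$ satisfies all of $U$, then $\phi$ is true exactly when $\phi(\alpha|_U)=0$.

A *list* is a function $T$ from names to $[0,1]$. We apply it to predicates through their names.

Fix a list $T$ and an index $i\le\ell$. For $Q\in\mathcal A_U^{\ell-1}$ and $f\in\mathcal A_U$, let $(Q,f)$ be the predicate with $f$ inserted as component $i$. Define
$$\Gamma_Q(f)=\tfrac12\big(T(Q,f)-T(Q,f+1)\big),\qquad \tau(U,Q)=\max_{\xi\in Z_U}\big|\mathbb E_f\,\Gamma_Q(f)(-1)^{f(\xi)}\big| .$$
Since $\Gamma_Q(f+1)=-\Gamma_Q(f)$, its Fourier transform is supported on the characters $f\mapsto(-1)^{f(\xi)}$. Thus $\tau$ bounds all its Fourier coefficients.

The first lemma is the advice argument of Khot et al. (2017), adapted to lists.

**Lemma 5.1.** *If $J$ is large enough in terms of $\ell$, then for every bad system, list $T$ and index $i$, we have $\mathbb E\,\tau(U,Q)\le4^{-\ell}$ for uniform $U$ and $Q$.*

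*Proof.* Put $\beta=J^{-3/4}$. Independently for each $j$, let $V_j$ be a random variable of $e_j$ with probability $\beta$, and let $V_j=e_j$ otherwise. Draw $(Q,f)$ uniformly from $\mathcal A_V^\ell\subseteq\mathcal A_U^\ell$.

Given $U$, this map is determined by its value at a base point and its $J$ linear parts. These are independent, and the value is uniform. Each linear part has $\chi^2$-divergence at most $\beta^24^\ell$ from the uniform law on its $4^\ell$ possibilities. So $(Q,f)$ is within TV distance
$$t_J=\big((1+\beta^24^\ell)^J-1\big)^{1/2}$$
of uniform on $\mathcal A_U^\ell$, and $t_J\to0$.

Give $(U,Q)$ to one player and $(V,Q)$ to another. They answer $\xi\in Z_U$ and $\xi'\in Z_V$, and win if $\xi$ projects to $\xi'$.

Call $j$ *clean* if $V_j$ is a variable and $Q$ ignores it. Coordinates are clean independently with probability $\beta2^{1-\ell}$. Condition on the clean set, on the pairs $(e_j,V_j)$ outside it, and on $Q$ as a function of those other coordinates. The clean pairs are then independent questions of the basic game. So the players win with probability at most
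$$w_J=\big(1-\beta2^{1-\ell}(1-\omega)\big)^J\to0 .$$

Now let the first player choose $\xi$ attaining $\tau(U,Q)$, and let $s$ be the sign of that coefficient. The second player knows the restriction of $\Gamma_Q$ to $\mathcal A_V$, because the names involved are determined by $V$, $Q$ and $f$. By Parseval's identity, he can output each $\xi'$ with probability at least the square of the corresponding Fourier coefficient of this restriction. By Jensen's inequality, they win with probability at least
$$\big(\mathbb E\,[s\,\Gamma_Q(f)(-1)^{f(\xi)}]\big)^2 .$$
The integrand lies in $[-1/2,1/2]$ and depends only on $(U,Q,f)$. Under the uniform law its mean is $\mathbb E\tau$. Hence $\mathbb E\tau\le t_J+\sqrt{w_J}$, which tends to zero. ∎

From now on $U$, $W\in\mathcal A_U^D$, $P\in\mathbb F_2^{\ell\times D}$ and $b\in\mathbb F_2^\ell$ are uniform unless fixed. If $\alpha$ satisfies $U$ and $a=W(\alpha|_U)$, then every predicate $PW+Pa$ is true, although at most a $1/R$ fraction of the predicates $PW+b$ are. The next lemma says that for a bad system no list, of any density, favors any $a$ in this way.

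**Lemma 5.2.** *Let $\gamma,\zeta>0$. Let $\ell$ be large enough in terms of these, let $d\ge\gamma\ell/4$, and take $J$ from Lemma 5.1. For every bad system and list $T$,*
$$\mathbb E_{U,W}\max_{a\in\mathbb F_2^D}\big|\mathbb E_PT(PW+Pa)-\mathbb E_{P,b}T(PW+b)\big|\le\zeta .$$

*Proof.* Put $\kappa=\lceil8/\gamma\rceil$ and $r=2^{\kappa+2}$.

*A moment bound.* Fix $U$, $Q$ and $f_0\in\mathcal A_U$. Draw $W'\in\mathcal A_U^{d+1}$ uniformly, and set $h(p)=\Gamma_Q(f_0+pW')$ for $p\in\mathbb F_2^{d+1}$. We claim that
$$\mathbb E_{W'}\sum_a\hat h(a)^r\le\tau(U,Q)+2^{r+\kappa r}4^{-\ell}. \tag{2}$$

The sum equals the average of $h(p_1)\cdots h(p_r)$ over tuples with $p_1+\dots+p_r=0$. For such a tuple let
$$\mathcal C=\Big\{c\in\mathbb F_2^r:\sum_tc_tp_t=0\Big\}.$$
If $\dim\mathcal C>\kappa$, then at least $\kappa$ of the independent uniform vectors $p_1,\dots,p_{r-1}$ lie in the span of their predecessors. This has probability at most $2^r2^{\kappa(r-d-1)}\le2^{r+\kappa r}4^{-\ell}$.

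If $\dim\mathcal C\le\kappa$, then by pigeonhole some three coordinates, say $1,2,3$, agree on every $c\in\mathcal C$. The vector $(1,1,0,\dots,0)$ then lies in $\mathcal C^\perp$ but not in $\mathcal C$. So $p_1\ne p_2$, and there is a vector $o$ with $p_1\cdot o=p_2\cdot o=1$ and $p_t\cdot o=0$ for $t>2$.

For a uniform $f\in\mathcal A_U$, replacing each $W'_j$ by $W'_j+o_jf$ preserves the law of $W'$ and changes only the first two factors. Since $(p_1+p_2)W'$ is uniform,
$$\Big|\mathbb E_{W'}\prod_th(p_t)\Big|\le\mathbb E_{f'}\big|\mathbb E_f\Gamma_Q(f)\Gamma_Q(f+f')\big|\le\Big(\sum_\chi\hat\Gamma_Q(\chi)^4\Big)^{1/2}\le\tau(U,Q).$$
This proves (2).

*A hybrid argument.* Let $F_i(a)$ be the mean of $T(PW+b)$ when the first $i$ bits of $b$ agree with $Pa$ and the rest are uniform. We must bound $\max_a|F_\ell(a)-F_0(a)|$. Let $P_{-i}$ be $P$ without row $i$. Then
$$\max_a|F_i(a)-F_{i-1}(a)|\le\mathbb E_{P_{-i}}\Xi,\qquad \Xi=\max_{b'\in\mathbb F_2^{\ell-1}}\max_a\big|\mathbb E_p\,\Gamma_{P_{-i}W+b'}(pW)(-1)^{p\cdot a}\big| .$$

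Except with probability $2^{-d}$, the matrix $P_{-i}$ has full rank. In that case change basis so that $W=(W^0,W')$, with $W^0=P_{-i}W$ and $W'\in\mathcal A_U^{d+1}$ independent and uniform. Split $p=(p',p'')$ accordingly, and set
$$h_{b',p'}(p'')=\Gamma_{W^0+b'}(p'W^0+p''W').$$
Since $r$ is even, Jensen's inequality gives $\Xi^r\le\sum_{b'}\mathbb E_{p'}\sum_{a''}\hat h_{b',p'}(a'')^r$. By (2) and Lemma 5.1,
$$\mathbb E_{U,W}\,\Xi^r\le(1+2^{r+\kappa r})2^{-\ell}.$$
Summing over $i$ bounds the quantity in the lemma by
$$\ell\Big(2^{-d}+\big((1+2^{r+\kappa r})2^{-\ell}\big)^{1/r}\Big),$$
which tends to zero as $\ell$ grows. ∎

### 5.2 A short shift

We will change $z$ by shifting numbers that the model does not know. The shift must change the sums for all $2^D$ values of $a$ equally. Its norm must also be within a constant factor of the norm of the uniform shift.

**Lemma 5.3.** *There is an absolute constant $\zeta_0\in(0,1)$ with the following property. Let $\ell\ge2$ and $2^{-d}\le\zeta_0$. Let $T_1,\dots,T_q$ map pairs $(P,b)$ to $[0,1]$, and suppose that their average $T$ satisfies*
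$$\mathbb E_PT(P,Pa)\le\zeta_0\quad\text{for all }a\in\mathbb F_2^D. \tag{3}$$
*Draw $P_1,\dots,P_q$ independently and uniformly. Declare each pair $(j,b)$ free, independently, with probability $(1-T_j(P_j,b))/12$. Except with probability $2^D\exp(-q2^{-d}/192)$, there is a real vector $\mathbf g$ supported on free pairs with*
$$\sum_jg(j,P_ja)=1\ \text{ for all }a,\qquad\|\mathbf g\|_2^2\le48R/q .$$

*Proof.* *Removing heavy characters.* Raise $T$ to $1$ on rank-deficient matrices. These have probability at most $2^{-d}$, so (3) still holds with $2\zeta_0$. Averaging over $a$ gives $\mathbb ET\le2\zeta_0$.

For a uniform non-zero $u\in\mathbb F_2^\ell$, let $t(\chi)=\mathbb E[T(P,b)\mid uP=\chi]$. Define
$$X=\{\chi\ne0:t(\chi)>1/20\},\qquad N_X(P)=|\{u\ne0:uP\in X\}|,\qquad x=\mathbb EN_X.$$
The vectors $uP$, for $u\ne0$, are uniform and pairwise independent. Hence $\operatorname{Var}N_X\le x$, and
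$$x/20\le\mathbb E[TN_X]\le2\zeta_0x+\sqrt{2\zeta_0x}.$$
For small $\zeta_0$ this gives $x=O(\zeta_0)$.

Let $\mathcal P$ be the set of full-rank matrices with $N_X(P)=0$. Let $T'$ equal $T$ on $\mathcal P$ and $1$ elsewhere, and put $\zeta_1=2\zeta_0+x$. Then $\mathbb ET'\le\zeta_1$, and (3) holds for $T'$ with $\zeta_1$. Pairwise independence also gives
$$\mathbb E[T'\mid uP=\chi]\le1/20+x\quad\text{for }\chi\notin X\cup\{0\}. \tag{4}$$

*A quadratic inequality.* Let $\nu:\mathbb F_2^D\to\mathbb R$ satisfy $\hat\nu=0$ on $X$. Write $\nu=\bar\nu+\mu$, where $\bar\nu$ is the mean, and put $\mathcal V=2^{-d}\mathbb E\mu^2$. Define
$$\mu_P(b)=\sum_{u\ne0}\hat\mu(uP)(-1)^{u\cdot b},\qquad\nu_P(b)=\bar\nu+\mu_P(b).$$
For full-rank $P$, the value $\nu_P(b)$ is the average of $\nu$ on $\{a:Pa=b\}$. Also $\mathbb E\mu_P=0$ and $\mathbb E\mu_P^2=(1-1/R)\mathcal V$.

For $v\ne0$ let $B_v=\sum_{u\notin\{0,v\}}\hat\mu(uP)\hat\mu(uP+vP)$. Then $\mu_P(b)^2=Y_1+Y_2+Y_3$, where
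$$Y_1=\sum_{u\ne0}\hat\mu(uP)^2,\qquad Y_2=\sum_{v\ne0}(-1)^{v\cdot b}\,\mathbb E[B_v\mid vP],\qquad Y_3=\sum_{v\ne0}(-1)^{v\cdot b}\big(B_v-\mathbb E[B_v\mid vP]\big).$$

By (4), $\mathbb E[T'Y_1]\le(1/20+x)\mathcal V$.

Next, $\mathbb E[B_v\mid vP]=(R-2)2^{-D}\,\widehat{\mu^2}(vP)$. Summing over $v$ gives
$$Y_2\le2^{-d}R\;\mathbb E_a\big[\mu(a)^2\mathbf 1\{Pa=b\}\big].$$
So (3) for $T'$ yields $\mathbb E[T'Y_2]\le\zeta_1\mathcal V$.

Given $vP$, the variable $B_v$ is twice a sum of $(R-2)/2$ pairwise independent terms, one for each pair $\{u,u+v\}$. Each term has unconditional second moment $(2^{-D}\mathbb E\mu^2)^2$. Orthogonality in $b$ gives $\mathbb EY_3^2\le2\mathcal V^2$, and therefore $\mathbb E[T'Y_3]\le\sqrt{2\zeta_1}\,\mathcal V$.

For small $\zeta_0$ the three bounds add up to at most $\mathcal V/10$. Since $\nu_P^2\le2\bar\nu^2+2\mu_P^2$,
$$\mathbb E[(1-T')\nu_P^2]\ge(1-2\zeta_1)\bar\nu^2+(1-1/R-1/5)\mathcal V\ge\tfrac12(\bar\nu^2+\mathcal V). \tag{5}$$

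*Sampling.* Give the space of such $\nu$ the squared Euclidean norm $\bar\nu^2+\mathcal V$. Consider the independent quadratic forms
$$G_j(\nu)=\frac{\mathbf 1\{P_j\in\mathcal P\}}R\sum_{b:\,(j,b)\text{ free}}\nu_{P_j}(b)^2 .$$
We have $G_j(\nu)\le\mathbb E\nu^2\le2^d(\bar\nu^2+\mathcal V)$. By (5), $\sum_j\mathbb EG_j(\nu)\ge(q/24)(\bar\nu^2+\mathcal V)$. With the stated probability, the matrix Chernoff bound gives $\sum_jG_j(\nu)\ge q\bar\nu^2/48$ for all such $\nu$. Neither side depends on the Fourier coefficients in $X$, so this inequality holds for every $\nu$.

*Duality.* Let $A$ be the matrix with rows indexed by $a$, columns indexed by the free pairs, and entries $\mathbf 1\{P_ja=b\}$. For $P_j\in\mathcal P$, the entry $(j,b)$ of $A^\top\nu$ is $2^d\nu_{P_j}(b)$. Hence
$$\|A^\top\nu\|_2^2\ge4^dR\sum_jG_j(\nu)\ge\frac q{48R}\Big(\sum_a\nu(a)\Big)^2 .$$
The functional $A^\top\nu\mapsto\sum_a\nu(a)$ is therefore well defined, with squared norm at most $48R/q$. The vector $\mathbf g$ representing it solves $A\mathbf g=\mathbf 1$. ∎

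### 5.3 The examples

We now prove Proposition 4.4.

**Parameters.** Put $\iota=\delta^2\zeta_0/505$ and $C_1=(240/\delta)^2$. Let $R=2^\ell$ be the largest power of two not exceeding $\sqrt{k/(10C_1)}/\Delta$, and set
$$q=\lceil C_1\Delta^2R\rceil,\qquad d=\lceil\gamma\ell/4\rceil.$$
The range of $\Delta$ gives $R=\Omega(\sqrt k)$, $R\le k$, $\Delta^2R=\Omega(k^{\gamma/2})$ and $2^d\le2k^{\gamma/4}$, with constants depending only on $\delta$. So for $k\ge k_0(\gamma,\delta)$:

* $5qR\le k$;
* Lemma 5.2 applies with $\zeta=\iota$, which fixes $J$;
* $\ell$ and $d$ meet the conditions of Lemma 5.3, and its failure probability is at most $\delta/5$.

Only finitely many matrices $A$ can occur in Lemma 5.3. When $A\mathbf g=\mathbf 1$ is solvable, its minimum-norm solution is rational. Choose an even integer $G\ge20$ such that $G\Delta$ is an integer and $2G\Delta\mathbf g$ is integral for all these solutions. A large integer $\lambda$ and a small $\eta$ are chosen last. None of these constants depends on $N$.

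**The secret.** Let $\Omega$ be the set of all tuples $(U,W,P,b)$. For each $j\le q$, each copy number in $\{1,2\}$, and each name $\phi$, create a *block* of
$$\lambda\cdot|\{(U,W,P,b)\in\Omega:PW+b\text{ has name }\phi\}|$$
*key features*. There are $m_0=2q\lambda|\Omega|$ key features, in at most $m_0/\lambda$ blocks. Each key feature $i$ receives an independent uniform *key* $w_i\in\{0,1/G,\dots,(G-1)/G\}$.

In addition, each $U$ receives $m_0/N^J$ independent uniform *pads*, so there are $m_0$ pads in all. A pad is a bit string as long as the record defined below. Set $n=3m_0/R$.

**The sampler.**

1. Draw $U$, $W$, $P_1,\dots,P_q$ and $z\in\{\pm\Delta\}$ uniformly.
2. For each $(j,b)$, activate one uniform feature from each of the two blocks with index $j$ and the name of $P_jW+b$. Let $v_{j,b}$ be the sum of their two keys.
3. For each $a\in\mathbb F_2^D$, compute
$$s_a=\sum_jv_{j,P_ja}-z. \tag{6}$$
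Activate the *offset features* $(U,W,\mathbf s,t)$ for $t=1,\dots,2q+1$.
4. Encode the *record* $(W,P_1,\dots,P_q,\mathbf v,z)$ as a string of fixed constant length. Choose a uniform pad of $U$, with index $p$. Activate the *repair features* $(p,\text{record}\oplus\text{pad}_p,t)$ for $t=1,\dots,2q+1$.

There is one offset or repair feature for every possible index. An example activates $2qR+4q+2\le k$ features. Both $m$ and $n$ are of order $N^J$, and $N\le n\le m$.

Each $s_a$ is a multiple of $1/G$ with $|s_a|\le2q+1$. The number of offset features does not depend on $\lambda$, so it is at most $m_0/R$ for large constant $\lambda$.

**Proof of item 1.** Give a key feature $i$ with name $\phi$ the weight $w_i\Pr_\xi[\phi(\xi)=0]$, for uniform $\xi$. This probability depends only on the name. Give an offset feature the weight $-\mathbb E_\xi s_{W(\xi)}/(2q+1)$, and give repair features weight zero.

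Averaging (6) over $a=W(\xi)$ shows that the score is $z$. The probabilities for the predicates $\phi+b$ sum to one over $b$, so the key weights total at most $m_0/R$. The offset weights contribute at most another $m_0/R$ to the L1 norm.

**Proof of item 2.** Let $\alpha$ satisfy a $1-\eta$ fraction of the equations. Set the following weights, and let all others be zero.

* Every key feature $i$ with a true name gets weight $w_i$. By (N1) there are at most $m_0/R$ of these.
* If $\alpha$ satisfies $U$, its offset features get weight $-s_a/(2q+1)$, where $a=W(\alpha|_U)$. By (N2) and (6), the score is then $z$.
* If $\alpha$ does not satisfy $U$, each of its repair features determines a record, given the secret. If that record is valid, the feature gets weight
$$\frac1{2q+1}\Big(z-\sum_{(j,b):\,P_jW+b\text{ true}}v_{j,b}\Big).$$
This lies in $[-1,1]$ by (N1), and the score is again $z$.

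At most a $J\eta$ fraction of the tuples $U$ are unsatisfied. There are $O(m_0)$ repair features, divided equally among the tuples. For small constant $\eta$, at most $m_0/R$ of them are used. Thus $\|\boldsymbol\theta^*\|_0\le n$.

### 5.4 Short models cannot predict

It remains to prove item 3. We have $n\sqrt k/\Delta\le6\sqrt{10C_1}\,m_0$. Choose $c'=\iota/(24\sqrt{10C_1})$, which depends only on $\delta$. For large $\lambda$, the entropy of the model satisfies
$$H(M)\le\iota m_0/4+1\le\iota m_0/2.$$

**Step 1: the repair features reveal little.** The pads are independent of each other and of the keys $\mathbf w$. Hence $\sum_pI(\text{pad}_p;M,\mathbf w)\le H(M)$. The index $p$ is uniform among the $m_0$ pads, and the record is a function of $\mathbf w$ and fresh randomness.

Replace the encrypted record by an independent uniform string. By Pinsker's inequality, this changes the law of $(M,\mathbf x,z)$ by at most $\sqrt{\iota}\le\delta/5$ in TV.

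**Step 2: the active keys are nearly independent.** A *round* reveals one uniform feature from every block, together with its key. Let $Y_t$ consist of $M$ and $t$ independent rounds. For a block $B$, put $h_t(B)=H(w_i\mid Y_t,i)$, with $i$ uniform in $B$.

Fix $U,W,P_1,\dots,P_q$. By (N1), the example draws its key features from distinct blocks $B_1,\dots,B_{2qR}$. Given $Y_t$ and these features, compare the joint posterior of their keys with the product of its marginals. By the chain rule, the expected Kullback–Leibler divergence is at most
$$\sum_e\big(h_t(B_e)-h_{t+1}(B_e)\big),$$
because the features and keys drawn from $B_1,\dots,B_{e-1}$ are distributed as part of one further round.

Summed over $0\le t<\Lambda$, this telescopes to at most $k\log G$. Take $\Lambda=\lceil25k\log G/\delta^2\rceil$. For some fixed $t<\Lambda$, the divergence, averaged also over $U,W,P_1,\dots,P_q$, is at most $\delta^2/25$.

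Put $Y=Y_t$. From now on, draw the active keys independently from their posteriors given $Y$. This costs at most another $\delta/5$ in TV.

**Step 3: few keys are known.** For large $\lambda$,
$$\sum_iI(w_i;Y)\le I(\mathbf w;Y)\le H(M)+\Lambda(m_0/\lambda)\log G\le\iota m_0 .$$
Call a key *known* if its posterior given $Y$ is more than $1/10$ from uniform in TV. By Pinsker's inequality, the expected fraction of known keys is at most $50\iota$.

Let $T_j(\phi)$ be the probability that at least one of the two keys drawn for index $j$ and name $\phi$ is known. Let $T$ be the average of the $T_j$. This list is a function of $Y$, so it is independent of the fresh $U$ and $W$.

The block sizes are proportional to the probabilities of their names. Therefore $\mathbb E\,T(PW+b)\le100\iota$. Lemma 5.2 now gives
$$\mathbb E_{Y,U,W}\max_a\mathbb E_PT(PW+Pa)\le101\iota .$$
By Markov's inequality, the functions $(P,b)\mapsto T_j(PW+b)$ satisfy (3) except with probability $101\iota/\zeta_0\le\delta/5$.

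**Step 4: two unknown keys have a smooth component.** Measure keys in units of $1/G$. The posterior of a key that is not known is at least $(1-e(\cdot))/G$ pointwise, for a function $e$ with values in $[0,1]$ and sum at most $G/10$. So the sum of two such keys takes each integer value $t$ with $|t-G|\le G/2$ with probability at least
$$(G/2-1-G/5)/G^2\ge1/(4G).$$

Let $\psi$ be the law on the integers proportional to $\max(0,G/2-|t-G|)^2$. Its normalizing constant is at least $G^3/12$. Hence $\psi\le3/G$, and the law of the sum dominates $\psi/12$. Moreover, for every integer $h$,
$$\big\|\sqrt{\psi(\cdot+h)}-\sqrt\psi\big\|_2^2\le12h^2/G^2. \tag{7}$$
For $h=1$ this holds because the tent function has $G$ unit increments. The general case follows from the triangle inequality.

We may therefore generate the sums as follows. If neither key of $(j,b)$ is known, declare the pair *free* with probability $1/12$, and in that case draw $Gv_{j,b}$ from $\psi$. Draw every other sum from its remaining conditional law.

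Given $Y,U,W,P_1,\dots,P_q$, the pairs are free independently with probabilities $(1-T_j(P_jW+b))/12$. So Lemma 5.3 supplies a vector $\mathbf g$, except with further probability $\delta/5$. Take the one of minimum norm, so that $2G\Delta\mathbf g$ is integral.

**Step 5: the score is hidden.** Condition on $Y$, $U$, $W$, the matrices $P_j$, the active key and repair features, the set of free pairs, and all non-free sums. Then $z$ is still uniform, and the free values $Gv_{j,b}$ are independent with law $\psi$. The only part of $(M,\mathbf x)$ not yet fixed is $\mathbf s$.

By (6), changing $z$ from $\Delta$ to $-\Delta$ has the same effect on $\mathbf s$ as adding $2\Delta\mathbf g$ to the free sums. The squared Hellinger distance $\|\sqrt p-\sqrt{p'}\|_2^2$ is subadditive over products and bounds $\mathrm{TV}^2$. By (7), the two laws of $\mathbf s$ are at TV distance at most
$$\sqrt{12}\cdot2\Delta\|\mathbf g\|_2\le48\Delta\sqrt{R/q}\le48/\sqrt{C_1}=\delta/5 .$$

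Adding the five errors gives $\Pr[h(M,\mathbf x)=z]\le1/2+\delta$. This proves Proposition 4.4, and with it Theorem 4.3. ∎

## 6 Conclusions

Assuming NP ≠ RP, we determined the worst-case size of efficiently learnable sparse logistic models up to a constant factor, for large fixed $k$, $\epsilon\le1/100$ and $K^2/\epsilon\le k^{1-\gamma}$. It is $\Theta(K\sqrt{k/\epsilon})$ bits per relevant feature, although logarithmically many bits suffice to describe a good model. In this range, no efficient technique added to the pipeline can improve its guarantee by more than a constant factor.

The lower bound concerns worst-case data, and its constants are far from practical. Two ranges remain open: accuracies near or below $K^2/k$, and inputs whose sparsity grows with $n$. It would also be useful to know which properties of natural-language features allow a learner to approach the logarithmic bound.
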